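# Long-Run Event Rates in Event-Triggered Control of Discrete-Time Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many updates the triggering threshold $s\|x(k)\|+a(1-b)^k$ of Zhang, Braverman and Gharesifard generates in the long run, for delay systems that are linear up to quadratic terms at the origin. For all but countably many $b$, no solution decaying as fast as the threshold has an infinite, eventually periodic sequence of inter-event times. We then consider solutions captured by a verifiable regime in which two update patterns compete. For $b$ outside a union of exponentially short intervals, the order of the patterns is asymptotically Sturmian, and these solutions share one event rate $R(b)$, computed from spectral radii. For almost every such $b$, there are $R(b)k+O(1)$ events up to time $k$. For scalar systems with unit delay, under explicit nondegeneracy and sign conditions, intervals on which the rate is a rational constant accumulate at almost every such $b$. Two regimes coexist in an example of those authors, where doubling $a$ can multiply the long-run number of events by more than $1.9$.

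## 1. Introduction

An event-triggered controller is useful to the extent that it saves updates. Most guarantees concern the shortest time between two updates, although the load on a network depends on their total number. Thresholds that decay with time are a common way of lengthening inter-event times (see, e.g., Seyboth et al., 2013).

Zhang et al. (2022) introduced such a threshold for discrete-time delay systems. They proved asymptotic stability and gave conditions under which the event sequence is *strongly nontrivial*, meaning that all inter-event times are at least two. They studied the number of events by simulation. In their tables it responds clearly to the decay parameter $b$, and hardly at all to the amplitude $a$ or the initial function. This suggests a question: is there an event rate determined by the loop and by $b$, and what update pattern produces it?

The asymptotic theory of inter-event times known to us concerns scale-invariant rules. Postoyan et al. (2023) and Rajan and Tallapragada (2022) treat planar systems. Gleizer and Mazo (2021, 2022) characterize periodic patterns, exhibit chaotic ones, and compute average inter-event times from finite abstractions. In those works the direction of the state determines the next event. With a decaying threshold, the size of the state matters too.

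Dividing the state by $a(1-b)^k$ leads to a discontinuous map with linear branches. Gardini et al. (2025a, 2025b) observed that such maps have no hyperbolic cycles apart from the origin. They described the one-dimensional case by circle rotations and studied higher-dimensional attractors largely numerically. In dimension one, a logarithmic change of variable gives interval translation maps (see Drach et al., 2024). A delay obstructs this reduction, because the effect of an update then depends on the earlier ones.

*Statement of Contributions.* Theorem 1 turns the observation of Gardini et al. into an aperiodicity statement for nonlinear delay loops. Our main results concern solutions captured by a *two-block regime* (Assumption 2). Theorem 2 determines their limiting pattern and event rate, for any dimension and delay, outside an explicitly bounded set of $b$. Theorem 3 gives conditions, for scalar systems with unit delay, under which the rate locks at rational values on intervals of $b$. Such locking cannot occur in a scalar two-block regime without delay. Finally, the rate can differ between regimes, and hence depend strongly on $a$.

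We use the classical renormalization of rotations by standard words (see Lothaire, 2002, Chapter 2), and we exclude resonant parameters as in small-divisor problems. Sturmian words also arise in threshold policies for scalar Kalman filters (Dance and Silander, 2019) and in extremal matrix products (Bousch and Mairesse, 2002).

Section 2 fixes the setting, and Section 3 proves Theorems 1 and 2. Section 4 treats the scalar case. Section 5 verifies the assumptions in two examples, and Section 6 lists what remains open.

## 2. Preliminaries

Let $\mathcal C_\tau$ be the space of maps $\phi:\{-\tau,\dots,0\}\to\mathbb R^n$ with the maximum norm $\|\phi\|_\tau$, and write $x_k(j)=x(k+j)$. The spectral radius is denoted by $\rho$. Consider the loop

$$x(k+1)=F(x_k,x(k_i)),\quad k\in[k_i,k_{i+1}),\qquad x_0=\varphi,\quad k_0=0, \tag{1}$$

$$k_{i+1}=\min\{k>k_i:\ \|x(k)-x(k_i)\|-s\|x(k)\|>aq^k\}, \tag{2}$$

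where $s\ge0$, $a>0$, and $q=1-b=e^{-\beta}\in(0,1)$. This is the rule of Zhang et al. (2022) with linear comparison functions, as in both of their examples. Let $\mathcal N(k)$ be the number of events up to time $k$. The *event rate* is $\lim\mathcal N(k)/k$, when it exists.

**Assumption 1.** Near the origin, $F(\phi,\xi)=F_0(\phi,\xi)+O(\|\phi\|_\tau^2+\|\xi\|^2)$ with $F_0$ linear.

A *block* $\mathcal B=(m_1,\dots,m_E)$ is a finite list of inter-event times. It has $E$ events and duration $N=\sum m_j$. Start the linearized system from $\phi$, with an update at time $0$, and force the later updates to follow $\mathcal B$. Denote the final segment by $M\phi$. Denote the left side of the inequality in (2) at time $k\le N$ by $H_{\mathcal B,k}(\phi)$. The map $M$ is linear, and $H_{\mathcal B,k}$ is even, Lipschitz and positively homogeneous.

The *scaled state* at an event is $Y=x_{k_i}/(aq^{k_i})$. The linearized loop executes $\mathcal B$ from $Y$ exactly when

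$$H_{\mathcal B,k}(Y)>q^k\ \text{ at the update times of }\mathcal B,\qquad H_{\mathcal B,k}(Y)\le q^k\ \text{ at the other }k\in[1,N]. \tag{3}$$

The new scaled state is then $q^{-N}MY$. For a fixed block and bounded $Y$, the nonlinear terms change these quantities by $O(aq^{k_i})$.

For a binary word $W$, let $|W|$ be its length, $|W|_1$ its number of ones, and $|W|_1/|W|$ its slope. A *Sturmian sequence* of irrational slope $\gamma\in(0,1)$ is generated by the rotation

$$t_{i+1}=t_i+\gamma-\omega_i,\qquad t_0\in(\gamma-1,\gamma], \tag{4}$$

where $\omega_i=1$ if $t_i>0$ and $\omega_i=0$ otherwise. Each of its subwords $W$ occurs infinitely often and satisfies $\bigl||W|_1-\gamma|W|\bigr|<1$.

We use a binary tree of *triples* of words. Its root is $(0,1,\emptyset)$. The first child of $(u,v,w)$ is $(u,vu,wu)$, and the second is $(uv,v,wv)$. By induction,

$$uv=01w,\qquad vu=10w,\qquad wu\text{ and }wv\text{ end with }w. \tag{5}$$

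We call $\ell=|uv|$ the length of the triple. The slopes form the Stern–Brocot tree. Thus the slope of $v$ exceeds that of $u$ by $1/(|u||v|)$, and there are at most $\ell$ triples of length $\ell$.

## 3. Event Sequences and Event Rates

We first show that periodic patterns are exceptional.

**Theorem 1.** *Suppose that Assumption 1 holds. There is a countable set, depending only on $F_0$, such that for $b$ outside it no solution with $\|x(k)\|=O(q^k)$ has an infinite, eventually periodic sequence of inter-event times.*

*Proof.* Suppose that a block $\mathcal B$ is repeated forever. The scaled states $Y_j$ at its starting times are bounded, and $Y_{j+1}=q^{-N}MY_j+o(1)$. They stay away from zero because $H_{\mathcal B,m_1}(Y_j)\ge q^{m_1}-o(1)$.

Their limit points form a nonempty compact set that omits zero and is mapped onto itself by $q^{-N}M$. This map therefore has a nonzero bounded two-sided orbit, so it has an eigenvalue of modulus one. Each of the countably many blocks allows only finitely many such $q$. ∎

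The decay hypothesis holds under the assumptions of Zhang et al. (2022) when $b<\mu-\sigma$ in their notation.

To find what replaces periodicity, take two blocks $\mathcal B_0,\mathcal B_1$, with data $E_j,N_j,M_j$. Suppose that their update times first differ at a time $\kappa\le\min\{N_0,N_1\}$, at which only $\mathcal B_1$ updates. Put $H=H_{\mathcal B_0,\kappa}=H_{\mathcal B_1,\kappa}$.

Let $Z$ be a compact convex set with nonempty interior in an affine hyperplane of $\mathcal C_\tau$ that misses the origin, and suppose that $H>0$ on $Z$. If $Y$ is a nonzero multiple of $z\in Z$, we call $z$ its *direction* and
$$t=\ln H(Y)+\kappa\beta$$
its *level*. The comparison at time $\kappa$ triggers exactly when $t>0$.

**Assumption 2 (two-block regime).** There are a compact interval $I\subset(0,1)$ and numbers $t_-<0<t_+$ and $\lambda\in(0,1)$ such that, for all $b\in I$, $z\in Z$ and $j=0,1$:

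- (i) $M_jz$ is a nonzero multiple of a point $G_j(z)$ in the relative interior of $Z$, and $G_0,G_1$ are $\lambda$-contractions in a common norm;
- (ii) the functions $\psi_j(z)=\ln(H(M_jz)/H(z))$ satisfy $0<\psi_0+N_0\beta<t_+$ and $t_-<\psi_1+N_1\beta<0$;
- (iii) apart from the one at time $\kappa$, the comparisons (3) hold strictly for $\mathcal B_0$ when $t\in[t_-,0]$, and for $\mathcal B_1$ when $t\in[0,t_+]$.

Let $\mathcal D$ be the set of scaled states with $z\in Z$ and $t\in[t_-,t_+]$. A solution is *captured* if, from some event on, it executes only $\mathcal B_0$ and $\mathcal B_1$, starting each of them in $\mathcal D$.

**Lemma 1.** *Under Assumptions 1 and 2, there is $a_0>0$ such that, for $b\in I$, a solution is captured whenever $Y\in\mathcal D$ at an event with $aq^{k_i}<a_0$.*

*Proof.* By (i) and (ii), the linearized block $\mathcal B_0$ sends the states with $t\in[t_-,0]$ into the interior of $\mathcal D$. The block $\mathcal B_1$ does the same for $t\in[0,t_+]$. By compactness, these facts and (iii) hold with a uniform margin on $[t_-,\delta]$ and $[-\delta,t_+]$ for some $\delta>0$.

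For small $a_0$ the nonlinear errors are below this margin. Moreover, an event at time $\kappa$ implies $t\ge-\delta$, and its absence implies $t\le\delta$. Induction completes the proof. ∎

For $W=j_1\cdots j_m$, put $M_W=M_{j_m}\cdots M_{j_1}$ and $G_W=G_{j_m}\circ\dots\circ G_{j_1}$, and define $N_W,E_W$ by addition. The linearized increment of the level along $W$ is
$$S_W(z)=\ln\frac{H(M_Wz)}{H(z)}+N_W\beta,\qquad S_{WW'}=S_W+S_{W'}\circ G_W.$$
Fix $\Lambda\ge\max_j\operatorname{Lip}(\psi_j)/(1-\lambda)$ and $C\ge\Lambda\operatorname{diam}Z$. Every $S_W$ is $\Lambda$-Lipschitz.

Let $z_W$ be the fixed point of $G_W$, and put $\Phi(W)=S_W(z_W)$. Then $|S_{W^m}-m\Phi(W)|\le C$ on $Z$. Since $Z$ spans $\mathcal C_\tau$ and $H$ is comparable to the norm on multiples of $Z$, it follows that
$$\Phi(W)=\ln\rho(M_W)+N_W\beta. \tag{6}$$
In particular, $\Phi(uv)=\Phi(vu)$.

For a triple of length $\ell$, set $Z_w=G_w(Z)$ and $\varepsilon_\ell=C\lambda^{\ell-2}$. Every $S_W$ varies by at most $\varepsilon_\ell$ on $Z_w$. By (5), $Z_w$ is invariant under $G_u$ and $G_v$, so it contains $z_u,z_v,z_{uv},z_{vu}$. Hence
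$$|\Phi(uv)-\Phi(u)-\Phi(v)|\le2\varepsilon_\ell. \tag{7}$$

A captured solution has a *code* $\omega_0\omega_1\cdots$, which lists its blocks. Let $(z_i,t_i)$ be the direction and level at the start of block $i$. Then
$$z_{i+1}=G_{\omega_i}(z_i)+O(q^i),\qquad t_{i+1}=t_i+S_{\omega_i}(z_i)+O(q^i).$$
Fix $\theta\in(\max\{q,\lambda\},1)$. By contraction, the error in the direction accumulated up to position $i$ is $O(\theta^i)$. So if $W$ occurs at position $i$ and is preceded by a word $P$, then
$$t_{i+|W|}-t_i\in S_W(G_P(Z))+O(\theta^i). \tag{8}$$
The constant depends on the solution but not on $P$ or $W$. The trigger also gives
$$\omega_i=0\Rightarrow t_i\le O(\theta^i),\qquad \omega_i=1\Rightarrow t_i\ge-O(\theta^i). \tag{9}$$

The rate is computed by the following descent.

**Algorithm.** Start at the root. At a triple of length $\ell$, move to the first child if $\Phi(uv)<-\varepsilon_\ell$, and to the second child if $\Phi(uv)>\varepsilon_\ell$. Otherwise stop.

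Every triple reached satisfies $\Phi(u)>0>\Phi(v)$. Let $\Gamma$ be the set of $b\in I$ for which the algorithm never stops.

**Lemma 2.** *If the algorithm reaches $(u,v,w)$, the code of every captured solution is eventually a concatenation of pieces $u$ and $v$, both occurring infinitely often.*

*Proof.* Suppose that the code is eventually such a concatenation, as it is at the root. Both pieces recur, because the level is bounded and $\Phi(u),\Phi(v)\ne0$. By (5), every late piece is preceded by $w$.

Let $\Phi(uv)<-\varepsilon_\ell$, and suppose that $uvv$ occurs at a late position $i$. By (9), $t_{i+\ell}-t_i\ge-o(1)$. By (8), $t_{i+\ell}-t_i\le\Phi(uv)+\varepsilon_\ell+o(1)$, which is a contradiction. Thus every late $v$ is followed by $u$, and the code is eventually a concatenation of $u$ and $vu$. The other case is symmetric. ∎

We can now state the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

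1) *There is a strictly increasing function $\gamma:\Gamma\to(0,1)\setminus\mathbb Q$ with the following property. For $b\in\Gamma$ and every captured solution, the words occurring infinitely often in its code are exactly the subwords of a Sturmian sequence of slope $\gamma=\gamma(b)$. Its event rate is*
$$R(b)=\frac{(1-\gamma)E_0+\gamma E_1}{(1-\gamma)N_0+\gamma N_1}.$$

2) *For almost every $b\in\Gamma$, every captured solution satisfies $\mathcal N(k)=R(b)k+O(1)$.*

3) *If for no $b\in I$ the algorithm stops at a length below $\ell_0\ge2$, then $I\setminus\Gamma$ has Lebesgue measure at most*
$$\frac{2C\lambda^{\ell_0-2}}{(1-\lambda)\min\{N_0,N_1\}}. \tag{10}$$

*Proof.* **Part 1.** If only first children were chosen from $(u,v,w)$ on, then $\Phi(vu^m)<0$ for all $m$. This contradicts $\Phi(vu^m)\ge\Phi(v)+m\Phi(u)-2C$. By symmetry, both moves occur infinitely often. So $|u|,|v|\to\infty$, and the intervals between their slopes shrink to an irrational $\gamma$. By Lemma 2, the frequency of ones in the code is $\gamma$, which gives $R(b)$.

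By Lemma 2 and (5), a word of length at most $|w|$ recurs in the code exactly when it is a subword of $wu$ or $wv$. The proof of Lemma 2 also applies to the rotation (4), with $C=0$ and $\Phi(W)=\gamma|W|-|W|_1$. The rotation follows the same path in the tree, so the two codes have the same recurrent words.

Now let $b<b'$ lie in $\Gamma$. By (6), $\Phi_{b'}(W)-\Phi_b(W)=N_W(\beta'-\beta)$. If the two paths coincided, then $\Phi_b(v)<-N_v(\beta'-\beta)\to-\infty$ along them. But captured solutions exist by Lemma 1 and contain $v$ infinitely often, so $|\Phi_b(v)|\le t_+-t_-+C$. The paths therefore separate. Where they do, $b$ takes the first child and $b'$ the second, so $\gamma(b)<\gamma(b')$.

**Part 2.** Call $b\in\Gamma$ *Diophantine* if $|\Phi(uv)|\ge\ell^{-1.1}$ for all but finitely many triples. By (6), a given triple violates this inequality on a set of $b$ of measure $O(\ell^{-2.1})$. There are at most $\ell$ triples of length $\ell$. By the Borel–Cantelli lemma, almost every $b\in\Gamma$ is Diophantine. Fix such a $b$, and put
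$$\Omega(u,v)=\Phi(u)N_v-\Phi(v)N_u.$$

By (7), passing to either child changes $\Omega$ by at most $2\varepsilon_\ell N_{uv}$. Hence $\Omega$ is bounded along the path. Its two summands are positive, so $\Phi(u)=O(1/|v|)$ and $|\Phi(v)|=O(1/|u|)$.

Far along the path, $u$ and $v$ are cyclic shifts of words tested earlier. Therefore $\Phi(u)\ge|u|^{-1.1}$ and $|\Phi(v)|\ge|v|^{-1.1}$. Combining these bounds, we obtain a constant $L$ such that, far along the path,
$$|u|,|v|\ge\ell^{0.9}/L,\qquad \ell^{-1.1}\le\Phi(u),|\Phi(v)|\le L\ell^{-0.9}. \tag{11}$$

Index the path by $j$, and fix a captured solution. For large $j$ we construct increasing positions $p_j$ with three properties:

- the code from $p_j$ on is a concatenation of $u_j$ and $v_j$;
- the word $w_j$ precedes position $p_j$;
- $|t_{p_j}|\le10L\ell_j^{-0.9}$.

Whenever the first two properties hold, $p_j\ge\ell-2$. So $\varepsilon_\ell$ and all errors in (8) and (9) after $p_j$ are $O(\theta^{\ell})$, which is negligible against $\ell^{-1.1}$. Each $u$ then raises the level, and each $v$ lowers it, by an amount between $\ell^{-1.1}/2$ and $2L\ell^{-0.9}$. By (9), $|t|\le3L\ell^{-0.9}$ where two different pieces meet, and $|t|\le5L\ell^{-0.9}$ one piece later. With Lemma 2, this supplies the first position.

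Given $p_j$, suppose that the next move is to the first child. Since $\Phi(uv)\le-\ell^{-1.1}$, the pattern $uvv$ does not occur after $p_j$. Let $p_{j+1}$ be the end of the first pair $vu$ after $p_j$. All three properties hold there, the third because $\ell_{j+1}\le2\ell_j$. The other move is symmetric.

The same bounds show that every run of equal pieces after $p_j$, including the first, has $O(\ell_j^{0.2})$ pieces. So $O(\ell_j^{0.2})$ pieces lie between $p_j$ and $p_{j+1}$.

Put $\Delta(W)=|W|_1-\gamma|W|$. Since $\gamma$ lies between the slopes of $u$ and $v$, we have $|\Delta(u)|\le1/|v|$ and $|\Delta(v)|\le1/|u|$. By (11), the sum of $|\Delta|$ over the pieces between $p_j$ and $p_{j+1}$ is $O(\ell_j^{-0.7})$. This is summable, because $\ell_{j+1}-\ell_j\ge\ell_j^{0.9}/L$ forces $\ell_j$ to grow at least like $j^{10}$.

An unfinished piece is a Sturmian subword by Part 1, so it has $|\Delta|<1$. Hence the first $m$ letters of the code contain $\gamma m+O(1)$ ones. Counting the events and time steps in these $m$ blocks gives $\mathcal N(k)=R(b)k+O(1)$.

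**Part 3.** By (6), stopping at a given triple confines $\beta$ to an interval of length $2\varepsilon_\ell/N_{uv}\le2\varepsilon_\ell/(\ell\min\{N_0,N_1\})$. Sum over the at most $\ell$ triples of each length $\ell\ge\ell_0$, and use $db/d\beta<1$. ∎

**Remark 1.** The path depends only on the signs of $\rho(M_{uv})-(1-b)^{N_{uv}}$. Within one regime, $R(b)$ is therefore unaffected by $a$, $s$, $\varphi$ and the nonlinear terms. These data influence which regimes exist or which one is entered.

## 4. The Scalar Case

If $n=1$ and $\tau=0$, then $Z$ is a point. Boundedness of the level shows that the frequency of ones is $\Phi(0)/(\Phi(0)-\Phi(1))$ for every $b\in I$. This function is smooth and strictly increasing. We show that a delay can create intervals of constancy, so the exceptional set in Theorem 2 cannot be removed.

Let $n=\tau=1$. Take $Z$ in the line $\phi(0)=1$, with coordinate $z=\phi(-1)$. The maps $G_j$ are then Möbius maps.

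**Theorem 3.** *Let $n=\tau=1$, and let Assumptions 1 and 2 hold. Suppose also that:*

- *(a) $M_0,M_1$ are invertible, and $G_0(Z)\cap G_1(Z)=\emptyset$;*
- *(b) $\psi_0,\psi_1$ are $C^1$, and the intervals $J_j=\psi_j'(Z)+[-\lambda\Lambda,\lambda\Lambda]$ are disjoint and omit zero;*
- *(c) one of the $G_j$ is decreasing, or one of the $J_j$ has the sign opposite to that of $G_1-G_0$.*

*Then almost every $b\in\Gamma$ is the limit of a sequence of nondegenerate intervals in $I\setminus\Gamma$. On each of these intervals, all captured solutions have the same rational event rate, independent of the parameter.*

*Proof.* Fix a Diophantine $b$ in the interior of $I$.

**Step 1: choice of the intervals.** At a triple on its path, put $d=z_{uv}-z_{vu}$. By (5), $z_{uv}\in G_w(G_1(Z))$ and $z_{vu}\in G_w(G_0(Z))$. The functions $\ln|G_j'|$ are Lipschitz and the $G_j$ contract, so $|G_w'|$ varies on $Z$ by a factor bounded independently of $w$. With (a), this gives $d\ne0$ and $\operatorname{diam}Z_w=O(|d|)$.

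If $W$ begins with $j$, then $S_W'\in J_j$. Hence there are $c_j\in J_j$ with
$$\eta_0:=S_{uv}(z_{vu})-\Phi(uv)=-c_0d,\qquad \eta_1:=S_{vu}(z_{uv})-\Phi(uv)=c_1d.$$
These numbers do not depend on $\beta$. By (b), each of $|\eta_0|$, $|\eta_1|$ and $|\eta_0+\eta_1|$ is at least a fixed multiple of $|d|$.

Infinitely many triples on the path have $\eta_0>0$ or $\eta_1<0$. If both $G_j$ increase, this follows at once from (c). Otherwise, by induction, one of $G_u,G_v$ decreases at every triple. Both orientations then occur among $G_u,G_v,G_{uv}$. Since $u$ and $v$ are cyclic shifts of words tested earlier, $G_{uv}$ has each orientation infinitely often along the path. So does $G_w$, and $d$ takes each sign infinitely often.

At such a triple, either $\eta_1$ and $\eta_0+\eta_1$ are both negative, or $\eta_0$ and $\eta_0+\eta_1$ are both positive. Exchanging $u$ with $v$ and reversing the sign of the level interchanges the two cases, so we treat the first. Put $h=\min\{|\eta_1|,|\eta_0+\eta_1|\}\le\varepsilon_\ell$, and let $I'$ be the interval of $b'$ for which
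$$\delta:=\Phi_{b'}(uv)\in[h/8,h/4].$$

**Step 2: the algorithm at $b'\in I'$ reaches this triple.** Let its index $j$ be large. Write $\Phi(W)=N_W(\beta-\beta_W)$, so that $\Omega(u,v)=N_uN_v(\beta_v-\beta_u)$. By (7) and (11), both children of a far triple on the path have $\Omega\ge\ell^{-1.1}/2$. Thus, for all $i$ beyond some $i_0$,
$$\beta_{u_i}+\ell_i^{-4}\le\beta_{u_iv_i}\le\beta_{v_i}-\ell_i^{-4}. \tag{12}$$
The intervals $[\beta_{u_i},\beta_{v_i}]$ are therefore nested. They shrink to $\beta$, because $\Omega$ is bounded. Since $|\beta'-\beta_{u_jv_j}|\le\varepsilon_{\ell_j}$, the point $\beta'$ lies in the $j$th interval, at distance at least $\ell_j^{-4}/2$ from its ends. In particular, $I'$ tends to $b$ as $j\to\infty$.

For $i_0\le i<j$, the number $\beta_{u_iv_i}$ is an endpoint of interval $i+1$. Let $i'\le j$ be the last index for which it is still an endpoint. By (12) and the preceding bound, $|\beta'-\beta_{u_iv_i}|\ge\ell_{i'}^{-4}/2$. By (11), $\ell_{i'}^{0.9}\le L\ell_i$. If $i_0$ is large, it follows that
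$$|\Phi_{b'}(u_iv_i)|\ge\ell_i^{-5}>\varepsilon_{\ell_i},$$
and the sign is the same as at $b$. The finitely many tests before $i_0$ agree by continuity.

**Step 3: locking.** We now work at $b'$. By Lemma 2, the code is eventually a concatenation of $u$ and $v$. We have $\Phi(u),-\Phi(v)\ge\ell^{-4}/2$ and $|\Phi(u)+\Phi(v)|\le3\varepsilon_\ell$.

The increments along $uvv$ and $uvvuv$ are therefore negative. By (9), neither pattern is followed by $v$ at a late position. Likewise, neither $vuu$ nor $vuuvu$ is followed by $u$. So late runs have at most two pieces, and every late $uvv$ or $vuu$ is preceded by $uv$ or $vu$.

The sets $G_{uv}(Z_w)$ and $G_{vu}(Z_w)$ contain $z_{uv}$ and $z_{vu}$ respectively, and have diameter $O(\lambda^\ell h)$. After $uv$ or $vu$, we may thus evaluate (8) at the corresponding fixed point. For large $j$ and late positions, each such evaluation has error below $h/16$.

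If $vuu$ were preceded by $vu$, the increment along its first two pieces would be at least $\delta-h/16>0$, contrary to (9). Hence every late $uu$ is immediately preceded by $vv$.

A late $uvv$ continues as $uvvu$. Up to an error of $h/8$, the increment along these four pieces is $2\delta+\eta_1$ or $2\delta+\eta_0+\eta_1$. Both numbers are at most $-h/2$, so by (9) the next piece is $u$. Hence every late $vv$ is immediately followed by $uu$.

The double runs are thus paired, and $u$ and $v$ have equal frequencies. The event rate is $E_{uv}/N_{uv}$ throughout $I'$. The frequency of ones is rational, so $I'\cap\Gamma=\emptyset$. ∎

**Remark 2.** This locking is not caused by an attracting periodic schedule. By Theorem 1, for all but countably many parameters in $I'$, no captured solution has eventually periodic inter-event times.

## 5. Examples

The first example shows that different regimes can coexist.

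**Example 1.** Consider the second example of Zhang et al. (2022),
$$x(k+1)=x(k)+0.05\cos(x(k))\sin(x(k-1))-0.6\,x(k_i),\qquad s=1/12.$$
They use $b=0.02$, and we take $I=[0.018,0.022]$.

Start the linearization from $(x(0),x(-1))=(1,z)$. Without a further update, $x(1)=X_1$ and $x(k)=-X_k$ for $k=2,3,4$, where
$$X_1=0.4+0.05z,\quad X_2=0.15-0.05z,\quad X_3=0.73-0.0525z,\quad X_4=1.3375-0.055z.$$
For $z\in[0.17,1]$, the trigger values are $h_1=1-\frac{13}{12}X_1$ and $h_k=1+\frac{11}{12}X_k$ for $k=2,3,4$.

With an update at time $2$, write $x(k)=V_k$. To seven decimals,
$$V_{12}=0.8754274-0.2784713z,\qquad V_{13}=1.0031056-0.3203942z,$$
$$V_{14}=1.1368770-0.3643178z.$$
The trigger values are $\tilde h_k=X_2+\frac{11}{12}V_k$ for $4\le k\le14$. They increase with $k$, and $\tilde h_3<X_2<\tilde h_4$.

We have $G_j=x(N_j-1)/x(N_j)$ and $e^{\psi_j}=|x(N_j)|\,H(G_j(z))/H(z)$. The table gives enclosures for two regimes. Each function listed is a ratio of affine functions, or a constant divided by a product of two positive decreasing affine functions. It therefore suffices to evaluate it at the ends of $Z$.

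| | Dense regime | Sparse regime |
|---|---|---|
| $\mathcal B_0$; $\mathcal B_1$ | $(4)$; $(3)$ | $(2,12)$; $(2,11)$ |
| $\kappa$; $H$ | $3$; $h_3$ | $13$; $\tilde h_{13}$ |
| $Z$ | $[0.17,0.55]$ | $[0.87,0.89]$ |
| $[e^{t_-},e^{t_+}]$ | $[0.74,1.46]$ | $[0.91,1.12]$ |
| $G_0$ | $[0.536,0.543]$ | $[0.883,0.884]$ |
| $G_1$ | $[0.174,0.197]$ | $[0.874,0.875]$ |
| $G_0',G_1'$ | $[-0.06,0)$ | $(0,0.003]$ |
| $e^{\psi_0}$ | $[1.3077,1.3139]$ | $[0.8149,0.8151]$ |
| $e^{\psi_1}$ | $[0.7088,0.7206]$ | $[0.7230,0.7231]$ |
| $\psi_0'$ | $[-0.013,-0.011]$ | $[0.0009,0.0010]$ |
| $\psi_1'$ | $[-0.044,-0.042]$ | $[0.0027,0.0029]$ |
| Trigger value$/H$ at non-update times before $\kappa$ | $\le0.681$ | $\le0.892$ |
| Trigger value$/H$ at $\kappa+1$ | $\ge1.33$ | $\ge1.11$ |
| $\lambda$; $\Lambda$; $C$ | $0.06$; $0.047$; $0.018$ | $0.003$; $0.003$; $6\cdot10^{-5}$ |

Conditions (i) and (ii) follow from the table. An event occurs at time $k$ when $e^t$ times the ratio of the trigger value to $H$ exceeds $q^{k-\kappa}$. So (iii) follows from
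$$1.46\cdot0.681<1,\quad0.74\cdot1.33>q,\quad1.12\cdot0.892<1,\quad0.91\cdot1.11>q,$$
together with $h_2/H\ge1.42$ and $0.91\cdot1.42>q^{-11}$ for the sparse update at time $2$.

In the dense regime, the increments of $\mathcal B_0$ and $\mathcal B_1$ lie in $[0.340,0.363]$ and $[-0.290,-0.260]$. The algorithm thus passes the tests of lengths $2$, $3$ and $5$, and we may take $\ell_0=7$. In the sparse regime we take $\ell_0=2$. By (10), the exceptional sets have measures below $10^{-8}$ and $9.3\cdot10^{-6}$. Parts 1 and 2 of Theorem 2 therefore hold in both regimes on more than $99.75\%$ of $I$.

The table also verifies (a)–(c). In the dense regime the $G_j$ decrease, and in the sparse regime $G_1<G_0$ while the $J_j$ are positive. Each regime thus has infinitely many locking intervals.

Since the level is bounded, its increments average to zero. The table then encloses all limit points of $\mathcal N(k)/k$, including at exceptional parameters:

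| | Dense regime | Sparse regime |
|---|---|---|
| Every $b\in I$ | $[0.288,0.293]$ | $[0.146,0.151]$ |
| $b=0.02$ | $[0.289,0.292]$ | $[0.1487,0.1489]$ |

Finally, let $\varphi\equiv c>0$, so that $z=1$, and consider the linearization.

- If $a=c$, then $h_1<q$, $h_2>q^2$, $\tilde h_{13}<0.726<q^{13}$ and $\tilde h_{14}>0.808>q^{14}$. The first block is $(2,12)$. It ends with $z\approx0.884$ and $e^t\in[0.96,1.08]$, inside the sparse regime.
- If $a=2c$, then $h_k/2<0.811<q^3$ for $k\le3$, and $h_4/2>1$. The first block is $(4)$. It ends with $z\approx0.528$ and $e^t\in[1.19,1.24]$, inside the dense regime.

All these inequalities are strict. By Lemma 1, both nonlinear solutions are captured when $c$ is small. Hence, for every $b\in I$ and all small $c$, *raising $a$ from $c$ to $2c$ multiplies the long-run number of events by more than $1.9$*. These values of $a$ are below those required by the sufficient condition for nontriviality in Zhang et al. (2022), but both event sequences are strongly nontrivial.

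The second example shows that two-block regimes occur for every dimension and delay.

**Example 2.** Let $F_0(\phi,\xi)=\sum_{j=0}^\tau A_j\phi(-j)+BK\xi$, with a single input and an exponentially stable open loop. Put $\zeta=(\mathrm{Id}-\sum A_j)^{-1}B$, regarded also as a constant function, and put $g=K\zeta$.

As $k\to\infty$, the map of the block $(k)$ converges exponentially to $\phi\mapsto(K\phi(0))\zeta$. The function $H_k:=H_{(k),k}$ converges exponentially on bounded sets to a limit $H_\infty$, with $H_\infty(\zeta)=(|1-g|-s|g|)\|\zeta\|$. Suppose that
$$g\ne0,\qquad H_\infty(\zeta)>0,\qquad |g|\sup_kH_k(\zeta)<H_\infty(\zeta). \tag{13}$$
This holds for every sufficiently small gain with $K\zeta\ne0$, and it implies $|g|<1$.

Fix $\delta\in(0,1/2)$ and a large integer $m$. Let $I$ consist of the $b$ for which $\ln(1/|g|)/\beta=m+\vartheta$ with $\vartheta\in[\delta,1-\delta]$. Take $\mathcal B_1=(m)$, $\mathcal B_0=(m+1)$ and $t_\pm=\pm(1-\delta/2)\ln(1/|g|)/m$. Let $Z$ be the ball of radius $m^{-2}$ about $\zeta$ in the hyperplane $K\phi(0)=g$.

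The maps $G_j$ are exponentially close in $C^1$ to the constant $\zeta$, which gives (i). The two increments are $(1-\vartheta)\beta+O(m^{-2})$ and $-\vartheta\beta+O(m^{-2})$, which gives (ii).

For (iii), compare $e^tH_k/H_m$ with $q^{k-m}$. If $\sqrt m\le k\le m+1$, then $H_k/H_m=1+O(m^{-2})$, and the comparisons with $k\ne m$ are strict by the choice of $t_\pm$. If $k<\sqrt m$, then $q^{k-m}\to1/|g|$ uniformly, and (13) excludes an event.

Here $C=O(m^{-2})$, so (10) is $O(m^{-3})$, while $I$ has length of order $m^{-2}$. Since $\delta$ is arbitrary, Parts 1 and 2 of Theorem 2 apply to the captured solutions for a set of $b$ with density one at $b=0$.

## 6. Conclusions

Within a two-block regime, and for $b$ outside an explicitly bounded set, a geometrically decaying threshold produces an asymptotically Sturmian schedule. Its rate does not depend on $a$ or on the initial function. A delay can add intervals on which the rate is a rational constant, and a change of $a$ can move the solution to a regime with a very different rate.

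The following questions remain open:

- Which loops have all their nonzero solutions captured by finitely many two-block regimes? We have not proved this in either example.
- Does the rate exist for every $b\in I\setminus\Gamma$?
- What replaces Theorem 2 when several directions grow at comparable rates, so that the contraction in Assumption 2 fails?
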